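# Forgetting One Step Deep: A Theory of Recall with Hints in Continual Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised fine-tuning (SFT) on a new reasoning task can send the accuracy on an old task to zero. One wrong step ruins a chain of thought, so this does not reveal how many steps were lost. In the reasoning-graph model of Uemura and Suzuki (2026), we ask how many one-step hints at test time restore the old task. We call this number the *depth* of forgetting and determine its behavior for well-trained tasks. (i) After one new task, SFT has depth at most one on every graph. For $L$ tasks, an explicit condition on the inputs decides whether the first task has depth at most $L-1$ on every graph or can lose almost its entire path. (ii) With equally correlated inputs, $L-1$ hints suffice for every task. If correct paths are unique and the task order is random, the mean depth is $O(\log L)$ on graphs of bounded treewidth and out-degree, and this is tight. (iii) On-policy self-distillation can have arbitrarily large depth after a single new task that has several correct solutions.

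## 1 Introduction

Uemura and Suzuki (2026) compare SFT with on-policy self-distillation (SD) on a directed acyclic graph of reasoning states. In their model, SD changes the policy only at the few states named by a hint, and it retains old tasks under a compatibility assumption. SFT changes the policy along entire demonstrations. They prove that every old solution that touches a solution of the new task eventually loses all of its probability.

It is natural to conclude that dense updates cause dense damage. However, the probability of a path vanishes both when one of its decisions is overwritten and when all of them are. In the first case a short reminder restores the task, and in the second the solution must be dictated. The same model provides a way to distinguish these cases, because its hints can also be given at test time. We therefore ask: *how many hints does a fine-tuned model need in order to solve a task that it has forgotten?*

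**Summary of contributions.**

- Theorem 1 gives a necessary and sufficient condition on the inputs for the depth of forgetting under SFT to be bounded independently of the graph. The bound is one hint per later task, and it is attained.
- The condition holds whenever no input feature disappears and later returns (Corollary 1). In particular, one hint suffices for two tasks. With three tasks the depth can already be unbounded (Remark 1).
- For equally correlated inputs, Theorem 2 recalls every task from the same final model. Theorem 3 treats random task orders. It gives an exact formula for strongly correlated inputs and tight bounds of order $\log L$ and $\sqrt{|V|}$.
- Theorem 4 gives two tasks for which SFT has depth at most one and SD has arbitrarily large depth.

### 1.1 Related work

**Recoverable forgetting.** Kotha et al. (2024) and Zheng et al. (2025) recover apparently lost abilities by prompting or brief retraining. Sun et al. (2024) recover them by supplying part of a correct rationale, which is the experiment closest to our question. Qi et al. (2025) measure the depth of safety alignment in tokens, and we adapt their term. Palit et al. (2026) and Luo et al. (2026) analyze mechanisms that suppress a behavior without erasing it. We know of no earlier bound on the number of reasoning steps that must be supplied.

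**Forgetting in linear models.** Evron et al. (2022, 2023) describe continual regression and classification through successive projections, and we use this viewpoint at each node. Liang et al. (2026) study SFT forgetting in classification tasks that differ in style. The closest result is Theorem 4 of Uemura and Suzuki (2026), which concerns accuracy without hints. We borrow their finite comparator and extend their two-task logit identity.

**Limits of self-distillation.** Wang et al. (2026) and Joshi et al. (2026) question the retention advantage of SD. Nicolicioiu et al. (2026) show that SD with sampled demonstrations reduces diversity among correct outputs. Theorem 4 shows how much a collapse of this kind can remove from an earlier task.

## 2 Problem Setup

### 2.1 Reasoning graph and fine-tuning

We use the model of Uemura and Suzuki (2026). Let $G=(V,E)$ be a finite DAG with successor sets $\mathcal N(u)$ and maximum out-degree $\Delta$. Its nodes are partitioned into clusters. A *boundary node* is a node with an edge to another cluster.

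Task $s\in[L]$ has an input $x_s\in\{0,1\}^d$, a start node and a target cluster. The inputs are linearly independent, the targets are disjoint, and no edge leaves a target. We treat target nodes as sinks. A rollout follows
$$\pi_{\mathbf W}(v\mid u,x)\propto\exp(x^\top\mathbf W e_{u,v}),\qquad v\in\mathcal N(u),\quad \mathbf W\in\mathbb R^{d\times|E|},$$
until it reaches a sink. Here $e_{u,v}$ is the unit vector of the edge $(u,v)$.

Let $\mathcal P_s\ne\emptyset$ be the set of *correct paths*, which lead from the start of task $s$ to its target. Let $\mathcal U_s$ be the set of their non-final nodes. For $u\in\mathcal U_s$, let $\mathcal A_s(u)$ be the set of successors from which the target is reachable. The *visitors* of $u$ are the tasks in $I(u)=\{s:u\in\mathcal U_s\}$. Every node of $\mathcal U_s$ can reach the target, so
$$u\in\mathcal U_s,\ v\in\mathcal N(u)\setminus\mathcal A_s(u)\quad\Longrightarrow\quad\text{no path starting at }v\text{ meets }\mathcal U_s.\tag{1}$$

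Training starts from an arbitrary finite $\mathbf W^{[0]}$. Task $s$ receives $n_s$ steps and produces $\mathbf W^{[s]}$. We assume $2\le n_1\le\dots\le n_L$, which allows equal lengths as well as much longer later tasks. Within each task the step sizes are $\eta_j=\Theta(j^{-\nu})$, where $\nu\in(0,1/2)$.

Step $j$ of task $s$ draws $B$ independent uniform paths from $\mathcal P_s$. It adds $\eta_jx_s\delta^\top$ to the columns of the edges leaving $u$, where $p=\pi_{\mathbf W}(\cdot\mid u,x_s)$ and
$$\delta_{\rm SFT}=\sum_{a\in\mathcal N(u)} f_a(\mathbf 1_a-p),\qquad 
\delta_{\rm SD}=\log\frac1{\epsilon_{\rm rel}}\sum_{a\in\mathcal N(u)} f'_a\,p_a(\mathbf 1_a-p).\tag{2}$$
Here $f_a$ is the fraction of sampled paths that contain $(u,a)$. For SD, each path is paired with an independent student rollout, and $\epsilon_{\rm rel}\in(0,1)$ is fixed. If $(u,a)$ joins two clusters, $f'_a$ is the fraction of pairs whose path contains $(u,a)$ and whose rollout visits $u$. Otherwise $f'_a=0$. These are the gradients computed in Appendices B.2 and B.5 of Uemura and Suzuki (2026). SFT does not use the non-target clusters, so we specify them only for SD.

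### 2.2 Hints and the depth of forgetting

A hint on $(u,v)$ multiplies the probabilities of the other successors of $u$ by $\epsilon_{\rm rel}$ and renormalizes. At test time we use the limit $\epsilon_{\rm rel}\to0$, in which the hint forces one step.

A *tutor* knows $\mathbf W$, watches the rollout, and decides before each step whether to give a hint. Let $\Pi_\ell(\mathbf W,k)$ be the best success probability on task $\ell$ with at most $k$ hints per rollout. The *depth of forgetting* is
$$\operatorname{dep}_\ell(\mathbf W)=\min\{k:\Pi_\ell(\mathbf W,k)\ge3/4\}.$$
A hint cannot undo an earlier mistake, because the target is then unreachable. The model must therefore get every unhinted step right. Our lower bounds use the following consequence:
$$\text{if }|\mathcal P_\ell|=1\text{ and }k\text{ edges of the correct path have probability}<3/4,\text{ then }\operatorname{dep}_\ell\ge k.\tag{3}$$

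**Constants.** Put $P=\max_s|\mathcal P_s|$. Constants in $O(\cdot)$ depend only on the inputs, the step sizes and a bound on the entries of $\mathbf W^{[0]}$. The letter $C$ may also depend polynomially on $|E|$ and $P$. When we fix a graph and let a training length tend to infinity, constants may depend on that graph.

## 3 Main results

SFT fits the whole demonstration distribution. A successor that is correct for a task therefore keeps a fixed share of probability under that task's input, however long the task is trained. To see how this affects an earlier task, let $Q_s=\mathrm{Id}-x_sx_s^\top/\|x_s\|^2$. For nonempty $S=\{s_1<\dots<s_k\}\subseteq[L]$, define
$$\kappa(S)=\frac{\langle x_1,\;Q_{s_k}\cdots Q_{s_2}x_{s_1}\rangle}{\|x_{s_1}\|^2},\qquad \kappa_*=\min_{S\ni1}\kappa(S).$$
This is the weight with which log-odds learned by task $s_1$ appear under input $x_1$ after tasks $s_2,\dots,s_k$ have been trained at the same node (Lemma 3).

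**Condition (P).** We have $\kappa(S)\ge0$ for every nonempty $S$, and $\kappa_*>0$.

### 3.1 Recalling an old task after SFT

**Theorem 1 (Depth dichotomy for SFT).** *Fix the inputs $x_1,\dots,x_L$.*

*(a) If (P) holds, then on every graph, with probability at least $1-Cn_1^{-\nu/5}$,*
$$\Pi_1(\mathbf W^{[L]},L-1)\ge1-Cn_1^{-\kappa_*\nu/4}.$$

*(b) If (P) fails, then for every $N$ there is a graph on which task 1 has one correct path, with $N+1$ edges, and $\operatorname{dep}_1(\mathbf W^{[L]})\ge N$.*

*(c) If $\langle x_1,x_s\rangle>0$ for all $s$, there is a graph on which $\operatorname{dep}_1(\mathbf W^{[L]})\ge L-1$.*

*In (b) and (c), $\mathbf W^{[0]}=0$, $n_1=n$ and $n_2=\dots=n_L=n^A$ for a fixed integer $A\ge1$. The conclusions hold with probability tending to one as $n\to\infty$.*

Part (a) needs no compatibility or pre-training assumption, and its bound does not involve $n_2,\dots,n_L$. The hints come from a fixed list of edges that does not depend on the trained weights.

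**Corollary 1 (Features that do not return).** *Suppose that $\{s:x_{s,i}=1\}$ is an interval of integers, possibly empty, for every coordinate $i$. Then (P) holds. In particular, it holds for any two tasks.*

Consider two tasks with overlapping inputs, and suppose that every old correct path meets $\mathcal U_2$. Theorem 4 of Uemura and Suzuki (2026) shows that $\Pi_1(\mathbf W^{[2]},0)\to0$ as $n_2\to\infty$. For large $n_1$, Corollary 1 shows that $\Pi_1(\mathbf W^{[2]},1)$ stays close to one. This remains true when the new task updates every node of the old path and teaches, at each of them, a move that is fatal for the old task.

**Remark 1 (Three tasks of equal length).** For
$$x_1=(1,1,1,1,1,0,0),\qquad x_2=(0,0,0,0,0,1,0),\qquad x_3=(1,1,1,1,1,1,1),$$
part (b) holds with $A=1$. Each of the $N$ lost edges is correct for all three tasks. Task 2 agrees with task 1 in rejecting an alternative edge. Task 3 accepts both edges and must cancel both rejections, which pushes task 1 onto the alternative.

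### 3.2 Recalling all tasks

The inputs are *equicorrelated* if they have equal norms and $\langle x_s,x_t\rangle=\rho\|x_s\|^2$ for all $s\ne t$, where $\rho\in(0,1)$. The synthetic experiment of Uemura and Suzuki (2026) has this form with $\rho=32/33$. A task in the middle of the sequence is affected by earlier tasks as well as later ones, so the next result needs a separate argument.

**Theorem 2 (Simultaneous recall).** *For equicorrelated inputs and every graph, with probability at least $1-Cn_1^{-\nu/5}$, SFT satisfies*
$$\min_{\ell\in[L]}\Pi_\ell(\mathbf W^{[L]},L-1)\ge1-Cn_1^{-(1-\rho)^{L-1}\nu/4}.$$

Shuffling the tasks can reduce the depth exponentially. Suppose that each task has one correct path. Let $m_u$ and $m_{uv}$ count the paths through $u$ and through $(u,v)$, and set
$$\Phi=\frac1L\sum_{(u,v):\,m_{uv}>0}m_{uv}\Big(1-\frac{m_{uv}}{m_u}\Big).$$

**Theorem 3 (Random task order).** *Suppose that the inputs are equicorrelated and each task has one correct path. Train the tasks by SFT in uniformly random order, for $n$ steps each. Let $q$ be the least integer with $(1-\rho)^q(\Delta+1)<1$. For all sufficiently large $n$,*
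$$\mathbb E\Big[\frac1L\sum_{\ell=1}^L\operatorname{dep}_\ell(\mathbf W^{[L]})\Big]\le q\,\Phi .$$
*If $(1-\rho)(3\Delta+1)<1$, the expectation equals $\Phi$. Furthermore,*
$$\Phi\le\begin{cases}\log L&\text{if all tasks have the same start},\\ 60(\tau+1)^2(1+\log L)&\text{if the undirected graph has treewidth }\tau,\\ \sqrt{|V|}&\text{for every DAG}.\end{cases}$$
*With $\Delta=2$, there are trees with $\Phi=\frac12\log_2L$ and grids with $\Phi=(\frac12-o(1))\sqrt{|V|}$.*

**Remark 2 (The order matters).** For $\rho>6/7$, there is a tree with a common start and an order of the tasks for which $\operatorname{dep}_\ell=L-\ell$ for every $\ell$, at large equal training lengths. Thus Theorem 2 is tight. On this tree, shuffling lowers the mean depth from $(L-1)/2$ to at most $\log L$.

### 3.3 Deep forgetting under SD

The retention theorem of Uemura and Suzuki (2026) assumes that each task has at most one correct inter-cluster transition at each boundary node. We now give the new task a second correct option, while the old transition remains correct for both tasks.

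**Theorem 4 (Unbounded depth with two tasks).** *Let $\langle x_1,x_2\rangle>0$. For every $N$ there is a clustered DAG with the following properties.*

1. *Task 1 has one correct path, with $2N+2$ edges.*
2. *Every boundary node in $\mathcal U_1\cap\mathcal U_2$ has an inter-cluster transition that is correct for both tasks.*
3. *For all $\mathbf W^{[0]}$, $n_1$, $B$ and $\epsilon_{\rm rel}$, SD almost surely satisfies $\operatorname{dep}_1(\mathbf W^{[2]})\ge N$ for all sufficiently large $n_2$.*

On the same graph, SFT has depth at most one by Corollary 1. The difference comes from the factor $p_a$ in (2). SD concentrates on the more frequently hinted option and suppresses the other without limit, although both are correct. Sparse updates therefore do not guarantee that few steps are lost.

## 4 Conclusion

Under Condition (P), SFT costs a well-trained task at most one hint per later task, even when its accuracy drops to zero. Without the condition, almost the whole solution can be lost. For SD, two tasks are enough to make the depth unbounded.

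**Future work.** Our results concern the linear softmax model and long training, and we report no experiments. The exponent in Theorem 2 is small for many strongly correlated tasks, so useful bounds at short training lengths remain open. The optimal dependence on treewidth in Theorem 3 is also open.

## Appendix A. Proofs

### A.1 SFT at a single node

Fix a task $s$ and a node $u\in\mathcal U_s$. Let $z^{(j)}\in\mathbb R^{\mathcal N(u)}$ be the logits under $x_s$ after $j$ steps of task $s$, centered to have sum zero. The coordinates of $\delta$ in (2) sum to zero, so
$$z^{(j)}=z^{(j-1)}+\gamma_j\delta,\qquad\gamma_j=\eta_j\|x_s\|^2.$$
Centering gives $Z:=\sum_ae^{z_a}\ge1$. Under another input $x_t$, the logits change by the same vector multiplied by $\langle x_t,x_s\rangle/\|x_s\|^2\in[0,1]$.

**Lemma 1 (Logarithmic growth).** *For every training history and every $j\le n_s$,*
$$-\min_az^{(j)}_a\le\max\{-\min_az_a^{(0)},\,(1-\nu)\log n_s\}+O(1).\tag{4}$$
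*Up to the end of task $s$, all logit differences at all nodes and under all task inputs are at most $C\log n_s$.*

*Proof.* One step lowers $z_a$ by at most $\gamma_jp_a$. It therefore raises $e^{-z_a}$ by at most
$$e^{-z_a}(e^{\gamma_jp_a}-1)\le\gamma_je^{\gamma_j}/Z=O(\gamma_j).$$
Summing over the steps gives (4). A centered vector satisfies $\max z-\min z\le-\Delta\min z$. The second claim follows by induction on $s$, since the lengths are nondecreasing. ∎

Let $r$ be the law of the successor of $u$ on a uniform path from $\mathcal P_s$, conditioned on visiting $u$. It is supported on $\mathcal A_s(u)$, where $r_a\ge1/P$.

**Lemma 2 (Endpoint of each task).** *There is an event $\mathcal E$ of probability at least $1-Cn_1^{-\nu/5}$ on which the following holds. For all $s$ and $u\in\mathcal U_s$, the distribution $p=\pi_{\mathbf W^{[s]}}(\cdot\mid u,x_s)$ satisfies*
$$\sum_{a\notin\mathcal A_s(u)}p_a\le n_s^{-\nu/4},\qquad\max_a|p_a-r_a|\le n_s^{-\nu/8}\le\frac1{2P}.$$

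*Proof.* By enlarging $C$, we may assume $n_1\ge(2P)^{8/\nu}$. Write $n=n_s$ and condition on $\mathbf W^{[s-1]}$.

The function $F(z)=\mathrm{KL}(r\,\|\,\mathrm{softmax}(z))$ is convex and 1-smooth, with gradient $p-r$. Let $\omega\ge1/P$ be the probability that a demonstration visits $u$. The conditional mean of $\delta$ is $-\omega\nabla F$, and $\|\delta\|^2\le2$.

Let $z^*$ be the centering of the vector that equals $\log r_a$ on $\mathcal A_s(u)$ and $-\log n$ elsewhere. Then $F(z^*)\le\Delta/n$. Lemma 1 gives $\|z^{(j)}-z^*\|^2\le C\log^2n$ for every history. By convexity,
$$2\gamma_j\omega\,\mathbb E[F(z^{(j-1)})-F(z^*)]\le\mathbb E\|z^{(j-1)}-z^*\|^2-\mathbb E\|z^{(j)}-z^*\|^2+2\gamma_j^2 .$$
Sum over the last $t=\lceil n^{3\nu/2}\rceil\le n/2$ steps, on which $\gamma_j=\Theta(n^{-\nu})$. Some $j_0\ge n-t$ then satisfies
$$\mathbb EF(z^{(j_0)})\le\frac\Delta n+C\Big(\frac{n^\nu\log^2n}{t}+n^{-\nu}\Big)\le Cn^{-\nu/2}\log^2n .$$
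Smoothness gives $\mathbb EF(z^{(j)})\le\mathbb EF(z^{(j-1)})+\gamma_j^2$. The remaining steps thus add at most $O(tn^{-2\nu})=O(n^{-\nu/2})$.

By Markov's inequality, $F(z^{(n)})\le n^{-\nu/4}$ except with probability $Cn^{-\nu/5}$. Take a union bound over $s$ and $u$. The first conclusion follows from $F\ge-\log p(\mathcal A_s(u))\ge1-p(\mathcal A_s(u))$, and the second from Pinsker's inequality. ∎

For two successors $v,w$ of $u$, define
$$h^{[s]}=\mathbf W^{[s]}(e_{u,v}-e_{u,w}),\qquad g_s=\langle x_s,h^{[s]}\rangle,\qquad\Lambda=\log(2P).$$
Thus $g_s$ is the log-odds of $v$ against $w$ under $x_s$ at the end of task $s$. On $\mathcal E$, if $s\in I(u)$ and $v\in\mathcal A_s(u)$, then
$$|g_s|\le\Lambda\ \text{ if }w\in\mathcal A_s(u),\qquad g_s\ge\tfrac\nu4\log n_s-\Lambda\ \text{ otherwise}.\tag{5}$$

**Lemma 3 (Transfer identity).** *If $I(u)=\{s_1<\dots<s_k\}$, then*
$$\langle x_1,h^{[L]}\rangle=\langle x_1,Q_{s_k}\cdots Q_{s_1}h^{[0]}\rangle+\sum_{i=1}^k\kappa(\{s_i,\dots,s_k\})\,g_{s_i}.$$

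*Proof.* A task outside $I(u)$ leaves $h$ unchanged. A task $s\in I(u)$ changes it by a multiple of $x_s$, so $h^{[s]}=Q_sh^{[s-1]}+g_sx_s/\|x_s\|^2$. Iterating gives the identity. ∎

**Lemma 4 (Margin on a unique path).** *Fix the graph. Suppose that task $s$ has one correct path and that it contains $(u,v)$. Then $g_s\ge(1-\nu)\log n_s-O(1)$ for every successor $w\ne v$.*

*Proof.* Here $\delta=\mathbf 1_v-p$, so each difference $z_v-z_w$ grows by at least $\gamma_j(1-p_v)$. The odds $R=p_v/(1-p_v)$ therefore satisfy $R_j\ge R_{j-1}\exp(\gamma_j/(1+R_{j-1}))$. While $R<1$, its logarithm grows by at least $\gamma_j/2$. Afterwards $R$ itself grows by at least $\gamma_j/2$. Since $\log R_0\ge-C\log n_s$ and $\sum_j\gamma_j=\Theta(n_s^{1-\nu})$, the final odds are $\Omega(n_s^{1-\nu})$. Finally, $p_v/p_w\ge R$. ∎

### A.2 The depth dichotomy

**Sketch of proof of Theorem 1.**

- Under (P), the old task survives at every node that has a successor correct for all visitors.
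- At any other node, one hint takes the rollout out of some other task's region for good.
- A set that violates (P) gives a damaging configuration that can be repeated along a path.

**Main proof of Theorem 1.** (a) Call $u\in\mathcal U_1$ a *fork* if $\bigcap_{s\in I(u)}\mathcal A_s(u)=\emptyset$. At each fork, the tutor forces a fixed successor in $\mathcal A_1(u)$. This successor lies outside $\mathcal A_s(u)$ for some visitor $s\ne1$. By (1), the rollout never meets $\mathcal U_s$ again. Hence it receives at most $L-1$ hints.

Suppose that $u\in\mathcal U_1$ is not a fork. Choose $v$ correct for all its visitors, and let $w\notin\mathcal A_1(u)$ be a successor. On $\mathcal E$, Lemma 3, (5) and (P) give
$$\langle x_1,h^{[L]}\rangle\ge\tfrac{\kappa_*\nu}4\log n_1-O(\Lambda).$$
Thus $\pi_{\mathbf W^{[L]}}(w\mid u,x_1)\le Cn_1^{-\kappa_*\nu/4}$. Every failed rollout uses such an edge, so a union bound over edges proves (a).

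(b) Let $S$ violate (P), and put $s_1=\min S$. Singletons do not violate (P), so $|S|\ge2$. Create nodes $u_i,a_i,a'_i$ at each level $i\le N+1$, and singleton targets $t_s$. The edges are:

- $u_i\to u_{i+1}$ and $u_i\to a_{i+1}$, for $i\le N$;
- all four edges from $\{a_i,a_i'\}$ to $\{a_{i+1},a'_{i+1}\}$, for $i\le N$;
- $u_{N+1}\to t_s$, for $s\in S\cup\{1\}$;
- $a_{N+1}\to t_s$ and $a'_{N+1}\to t_s$, for $s\in S\setminus\{s_1\}$.

The tasks in $S\cup\{1\}$ start at $u_1$. Every other task has its own separate path. Tasks $1$ and $s_1$ each have one correct path, which runs along $u_1,\dots,u_{N+1}$.

At $u_i$ with $i\le N$, take $v=u_{i+1}$ and $w=a_{i+1}$. For $s\in S\setminus\{s_1\}$, each of these nodes has $2^{N-i}$ paths to $t_s$. Hence $r_v=r_w=1/2$, and $g_s=o(1)$ on $\mathcal E$.

If $1\in S$, then $\kappa(S)\le0$, and Lemma 3 gives $\langle x_1,h^{[L]}\rangle=\kappa(S)g_1+o(1)\le o(1)$. If $1\notin S$, then $\kappa(S)<0$, and
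$$\langle x_1,h^{[L]}\rangle=\kappa(S\cup\{1\})g_1+\kappa(S)g_{s_1}+o(1).\tag{6}$$
Here $|g_1|\le C\log n$ and $g_{s_1}\ge\frac{A\nu}4\log n-\Lambda$, so (6) tends to $-\infty$ when $A$ is large enough. In both cases each of the $N$ edges $(u_i,u_{i+1})$ has probability at most $1/2+o(1)$. Apply (3).

(c) Give task 1 the path $y_1\to u_2\to\dots\to u_L\to t_1$, and give task $s\ge2$ the path $y_s\to u_s\to t_s$. Then $I(u_s)=\{1,s\}$. The final log-odds of the old successor against $t_s$ is $\kappa(\{1,s\})g_1+\kappa(\{s\})g_s$. We have $\kappa(\{s\})>0$, $|g_1|\le C\log n$ and, on $\mathcal E$, $g_s\le-\frac{A\nu}4\log n+\Lambda$. For large $A$, all $L-1$ of these log-odds tend to $-\infty$. Apply (3). ∎

**Proof of Corollary 1.** We use induction on $k=|S|$. For singletons, $\kappa(\{s\})\ge0$ and $\kappa(\{1\})=1$. For $k\ge2$, expanding the projections one at a time gives
$$x^\circ:=Q_{s_2}\cdots Q_{s_k}x_1=x_1-\sum_{j=2}^k\kappa(\{s_j,\dots,s_k\})\,x_{s_j}.$$
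The coefficients in the sum are nonnegative by induction. Since $x^\circ\perp x_{s_2}$,
$$\|x_{s_1}\|^2\kappa(S)=\langle x^\circ,x_{s_1}-x_{s_2}\rangle.\tag{7}$$
If coordinate $i$ is on in $x_{s_1}$ and off in $x_{s_2}$, it stays off afterwards, so $x_i^\circ=x_{1,i}\ge0$. If it is off in $x_{s_1}$ and on in $x_{s_2}$, it is off in $x_1$, so $x^\circ_i\le-\kappa(S\setminus\{s_1\})\le0$. Every term of (7) is therefore nonnegative.

Now let $s_1=1$. If $\kappa(S\setminus\{1\})>0$, every coordinate where $x_1$ and $x_{s_2}$ differ contributes a positive term, and such a coordinate exists. Otherwise the term $j=2$ in the expansion of $x^\circ$ vanishes, so $\kappa(S)=\kappa(S\setminus\{s_2\})>0$ by induction. ∎

**Proof of Remark 1.** Direct computation gives $\kappa(\{2,3\})=-5/7$ and $\kappa(\{1,2,3\})=2/7$. Use the graph of part (b) with $S=\{2,3\}$, and put $b=(1-\nu)\log n$. For $i\le N$ the node $u_i$ has two successors, so (4) gives $g_1\le2b+O(1)$. Lemma 4 gives $g_2\ge b-O(1)$. Thus (6) is at most $-b/7+O(1)$. ∎

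### A.3 Simultaneous recall

**Sketch of proof of Theorem 2.**

- Each log-odds splits into a moving average shared by all tasks and a private term.
- The tutor leaves the other tasks' regions at the first opportunity.
- At the remaining nodes, the private term cannot be very negative.

Fix $u,v,w$. Let $\alpha_s=\langle x_s,h^{[s]}-h^{[s-1]}\rangle$ and $\sigma_s=\rho\sum_{t\le s}\alpha_t$. Equicorrelation gives $g_s=\sigma_{s-1}+\alpha_s+O(1)$, where the last term comes from $\mathbf W^{[0]}$. Tasks outside $I(u)$ leave $\sigma$ unchanged, and
$$\sigma_s=(1-\rho)\sigma_{s-1}+\rho g_s+O(1)\qquad(s\in I(u)),\tag{8}$$
$$\langle x_\ell,h^{[s]}\rangle=\sigma_s+(1-\rho)\alpha_\ell+O(1)\qquad(s\ge\ell).\tag{9}$$

**Main proof of Theorem 2.** Work on $\mathcal E$ and fix $\ell$. At $u\in\mathcal U_\ell$, the tutor forces a successor in $\mathcal A_\ell(u)\setminus\mathcal A_s(u)$ whenever one exists for some $s\in I(u)$. By (1), this happens at most $L-1$ times. At every other node of $\mathcal U_\ell$, we have $\mathcal A_\ell(u)\subseteq\mathcal A_s(u)$ for all visitors $s$. Fix such a node.

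First take $v,w\in\mathcal A_\ell(u)$. By (5), $|g_s|\le\Lambda$ for every visitor. Then (8) gives $\sigma_s=O(\Lambda)$ for all $s$, and hence $\alpha_\ell=O(\Lambda)$. So the changes that task $\ell$ makes to the logits of its correct successors agree up to $O(\Lambda)$. By (2), its changes to the incorrect logits are nonpositive, and all changes sum to zero. Each correct logit therefore changes by at least $-O(\Lambda)$.

Now take $v\in\mathcal A_\ell(u)$ and $w\notin\mathcal A_\ell(u)$. The preceding paragraph gives $\alpha_\ell\ge-O(\Lambda)$. If $k\le L-1$ visitors follow $\ell$, then (5) and (8) give $\sigma_L\ge(1-\rho)^k\sigma_\ell-O(\Lambda)$. Using (9) twice,
$$\langle x_\ell,h^{[L]}\rangle\ge(1-\rho)^k\big[\sigma_\ell+(1-\rho)\alpha_\ell\big]-O(\Lambda)\ge(1-\rho)^kg_\ell-O(\Lambda).$$
Apply (5) to $g_\ell$ and take a union bound over edges. ∎

### A.4 Random task order

**Sketch of proof of Theorem 3.**

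- The last few visitors of a node decide whether it needs a hint (Lemma 5).
- Random sampling reduces $\Phi$ to counting nodes where paths separate (Lemma 6).
- Bounded treewidth allows only linearly many such nodes (Lemma 7).

When the last visitor alone decides, a node behaves like a preferred-child pointer in the trees of Sleator and Tarjan (1983). The sampling argument follows the idea of Clarkson and Shor (1989). Counts of branching nodes, and their reduction by separators, appear in work on distance preservers (Coppersmith and Elkin, 2006; Krauthgamer et al., 2014).

**Lemma 5 (Recent visitors).** *In the setting of Theorem 3, fix an order and let $(u,v)$ lie on the path of task $\ell$. Let $n\to\infty$.*

1. *If the last $\min\{q,m_u\}$ visitors of $u$ all take $v$, then $\pi_{\mathbf W^{[L]}}(v\mid u,x_\ell)\to1$.*
2. *If $(1-\rho)(3\Delta+1)<1$ and the last visitor does not take $v$, this probability tends to zero.*

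*Proof.* Number the tasks in training order and put $b=(1-\nu)\log n$. Let $\zeta_s\in\mathbb R^{\mathcal N(u)}$ be $\rho$ times the sum of the logit changes made by tasks $1,\dots,s$, each under its own input. Then $\zeta_s$ is centered and $\sigma_s=\zeta_{s,v}-\zeta_{s,w}$.

A visitor $s$ starts from the centered logits $\zeta_{s-1}+O(1)$. If it ends at $z^{[s]}$, then $\zeta_s=(1-\rho)\zeta_{s-1}+\rho z^{[s]}+O(1)$. By (4) and induction, all coordinates of $\zeta_s$ and $z^{[s]}$ are at least $-b-O(1)$. Hence, for every visitor and every pair of successors,
$$|\sigma_s|,\,|g_s|\le\Delta b+O(1),\qquad|\alpha_s|\le2\Delta b+O(1).$$

For the first claim, fix $w\ne v$. Every visitor that takes $v$ has $\alpha_s\ge0$ and, by Lemma 4, $g_s\ge b-O(1)$. If $m_u\le q$, all visitors take $v$, so the final log-odds is at least $g_\ell\to\infty$. Otherwise (8) gives
$$\sigma_L\ge\big[1-(1-\rho)^q(\Delta+1)\big]b-O(1)\to\infty,$$
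and the claim follows from (9).

For the second claim, let $w$ be the successor of the last visitor $s$. Then $g_s\le-b+O(1)$. By (8) and (9), the final log-odds is at most $[3(1-\rho)\Delta-\rho]\,b+O(1)$, which tends to $-\infty$. ∎

Two paths *split* at $u$ if both visit $u$ and take different successors. By (1), the paths of two tasks split at most once. Let $J_u=\sum_vm_{uv}(m_u-m_{uv})$ be the number of ordered pairs that split at $u$. Then $\Phi=\sum_{u:\,m_u>0}J_u/(Lm_u)$.

**Lemma 6 (Sampling).** *Let $\phi(i)$ be the expected number of nodes at which some two of the first $i$ tasks in a random order split. Then*
$$\Phi\le\sum_{i=2}^L\frac{\phi(i)}{i(i-1)}.$$

*Proof.* Fix $u$ with $m=m_u\ge2$, and let $T$ be the position of its second visitor in the order. Since $\Pr(T=i)=(i-1)\binom{L-i}{m-2}/\binom Lm$,
$$\mathbb E\frac1{T-1}=\binom{L-1}{m-1}\Big/\binom Lm=\frac mL .$$
Independently of $T$, the first two visitors split at $u$ with probability $J_u/(m(m-1))$. In that case $u$ is counted for every $i\ge T$, with total weight $\frac1{T-1}-\frac1L$. Its expected contribution to the right-hand side is therefore at least $J_u/(mL)$. ∎

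**Lemma 7 (Splits and treewidth).** *Put $k=\tau+1$. Any $i$ of the task paths split at no more than $60k^2i$ nodes.*

*Proof.* If $i\le k^2$, the bound $\binom i2$ suffices. Otherwise take a rooted tree decomposition whose bags have at most $k$ nodes and at most two children. For each of the $2i$ path endpoints, place a token in a bag that contains it.

Process the bags from the leaves upward. Whenever a subtree holds at least $k^2$ tokens, mark its root and discard those tokens. Then also mark all lowest common ancestors of marked bags. This gives $t$ marked bags, where $1\le t\le4i/k^2$. The unmarked bags form at most $2t+1\le3t$ components. Each component originally held fewer than $k^2$ tokens and is adjacent to at most two marked bags.

At most $tk$ nodes lie in marked bags. Every other node occurs in exactly one component. Let $V'$ be the set of such nodes for one component. It has at most $2k$ neighbors outside $V'$, all in the adjacent marked bags.

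Consider the maximal pieces of the task paths inside $V'$, extended by one edge at each end where possible. Fewer than $k^2$ pieces contain a path endpoint lying in $V'$. Every other piece joins two outside neighbors. Two different pieces cannot join the same pair, since $G$ is acyclic and exchanging them would give a task a second correct path. There are thus fewer than $k^2+\binom{2k}2<3k^2$ distinct pieces.

Any two pieces split at most once, so $V'$ contains at most $\frac92k^4$ split nodes. The total is at most $tk+\frac{27}2tk^4\le60k^2i$. ∎

**Main proof of Theorem 3.** For task $\ell$, give a hint at each node of its path where the hypothesis of Lemma 5(1) fails. The success probability then tends to one. There are finitely many orders, so a single threshold on $n$ works for all of them.

Each of the last $\min\{q,m_u\}$ visitors of $u$ is uniform on $I(u)$. A hint is therefore given on $(u,v)$ with probability at most $q(1-m_{uv}/m_u)$. Averaging over the tasks gives the bound $q\Phi$. If $(1-\rho)(3\Delta+1)<1$, then $q=1$. Lemma 5(2) and (3) show that all these hints are necessary, which gives equality.

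If the tasks share a start, any $i$ of their paths form a tree with $i$ leaves. Thus $\phi(i)\le i-1$, and Lemma 6 gives $\Phi\le\log L$. The treewidth bound follows from Lemmas 6 and 7. In general, $J_u\le m_u^2$ and $\sum_uJ_u\le L^2$, so the Cauchy–Schwarz inequality gives
$$L\Phi\le\sum_u\sqrt{J_u}\le L\sqrt{|V|}.$$

In a complete binary tree with one task per leaf, each level contributes $1/2$ to $\Phi$. For the last claim, direct a $k\times k$ grid rightward and downward. Give each row and each column one task, with its own start and target. Correct paths are unique, $L=2k$ and $|V|=k^2+4k$. Each grid node has $m_u=J_u=2$, so $\Phi=k/2$. ∎

**Proof of Remark 2.** Take the path $y\to u_1\to\dots\to u_{L-1}\to t_1$ and add the edges $u_i\to t_{L+1-i}$. All tasks start at $y$. The last visitor of $u_i$ is task $L+1-i$, which is the only visitor that takes the added edge. Since $\Delta=2$ and $7(1-\rho)<1$, Lemma 5 shows that task $\ell$ needs hints exactly at $u_1,\dots,u_{L-\ell}$. ∎

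### A.5 Deep forgetting under SD

**Sketch of proof of Theorem 4.**

- At $N$ nodes of the old path, the new task has a second correct transition that lies on more of its solutions.
- The new task reaches each of these nodes with probability bounded below.
- A difference of exponentiated logits has positive drift, which sends the logit of the old transition to $-\infty$.

**Main proof of Theorem 4.** Besides the targets $\{t_1\}$ and $\{t_2\}$, the graph has the following clusters:

- $\{y_i,u_i\}$ for $1\le i\le N$, with edges $y_i\to u_i$, $u_i\to y_{i+1}$ and $u_i\to w_i$;
- $\{y_{N+1},c_1,c_2\}$, with edges $y_{N+1}\to c_s\to t_s$ for $s=1,2$;
- one cluster containing $w_1,\dots,w_{N+1}$ and three two-edge routes from each $w_i$ to $w_{i+1}$, with the exit $w_{N+1}\to t_2$;
- $\{y_0,o_1,\dots,o_N\}$, with edges $y_0\to o_i\to y_i$.

Add to each boundary node a dead-end successor in its own cluster. This allows initializations with rare inter-cluster transitions, as in Uemura and Suzuki (2026). Task 1 starts at $y_1$ and task 2 at $y_0$. Properties 1 and 2 hold, since the shared boundary nodes are the $u_i$ and the edge $(u_i,y_{i+1})$ is correct for both tasks.

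Fix $i\le N$ and consider SD on task 2 at $u_i$, with $v=y_{i+1}$ and $w=w_i$. There are $3^{N+1-i}$ paths from $w$ to $t_2$, but only $1+3+\dots+3^{N-i}$ from $v$. A uniform correct path is therefore strictly more likely to contain $(u_i,w)$ than $(u_i,v)$.

The student visits $u_i$ with probability at least $\pi(o_i\mid y_0,x_2)\,\pi(y_i\mid o_i,x_2)$. The first factor is constant, because $y_0$ is not a boundary node. The second is nondecreasing, because $(o_i,y_i)$ is the only edge ever hinted at $o_i$. Paths and rollouts are independent, so at every step $\xi_j=f'_w-f'_v\in[-1,1]$ has conditional mean at least some fixed $\mu>0$.

Let $z$ be the centered logits at $u_i$ under $x_2$. Put $\gamma_j=\eta_j\|x_2\|^2\log(1/\epsilon_{\rm rel})$ and $\beta_j=\gamma_j/Z\le\gamma_j$, where $Z=\sum_ae^{z_a}$ is evaluated before step $j$. By (2), this step changes $z_a$ by $\gamma_jp_a(f'_a-\langle f',p\rangle)$. Since $e^{-z_a}p_a=1/Z$, it changes $e^{-z_a}$ by
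$$-\beta_j\big(f'_a-\langle f',p\rangle+O(\gamma_j)\big).\tag{10}$$

We claim that $\sum_j\beta_j=\infty$ for every history. Otherwise (10) would keep each $e^{-z_a}$ bounded. The logits would then be bounded below, and hence bounded, because they sum to zero. So $Z$ would be bounded, and $\sum_j\gamma_j=\infty$ would force $\sum_j\beta_j=\infty$, a contradiction.

By (10), the increments of $Y=e^{-z_v}-e^{-z_w}$ are $\beta_j(\xi_j+O(\gamma_j))$. The martingale $\sum_{j\le n}\beta_j(\xi_j-\mathbb E[\xi_j\mid\text{past}])$ has predictable quadratic variation at most $\sum_{j\le n}\beta_j^2=O(\sum_{j\le n}\beta_j)$. Almost surely, a square-integrable martingale converges if this variation stays bounded and is $o(\text{variation})$ otherwise. Our martingale is therefore $o(\sum_{j\le n}\beta_j)$. Since $\gamma_j\to0$,
$$Y_n\ge(\mu-o(1))\sum_{j\le n}\beta_j\to\infty ,$$
and so $z_v\to-\infty$ almost surely.

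Under $x_1$, the centered logit of $v$ changes by a fixed positive multiple of the change in $z_v$. It also tends to $-\infty$, so $\pi(y_{i+1}\mid u_i,x_1)\to0$. This holds almost surely for all $i\le N$, and (3) completes the proof. ∎
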